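# Cyclic Reduction and the Damping Angle of a Quadratic Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q(\lambda)=\lambda^2A+\lambda B+C$ have Hermitian positive definite coefficients. The cyclic reduction test for overdamping rejects $Q$ when an iterate $B_k$ fails to be positive definite. We determine what is true of $Q$ as long as this has not happened. In exact arithmetic, $B_0,\dots,B_k$ are positive definite if and only if $Q(\lambda)^{-1}$ is a superposition, with positive semidefinite weights, of scalar oscillators having a common damping ratio greater than $\cos(\pi/2^{k+1})$. The best such ratio defines an angle that is exactly doubled by each step that preserves definiteness and is not determined by the eigenvalues. The angle gives the precise step at which definiteness is lost. It also gives sharp, dimension-independent bounds on the overshoot and resonance of the damped system. We characterize the quadratics for which definiteness is never lost. Among real quadratics of any size $n\ge2$ they include a hypersurface on which $Q$ is not even weakly overdamped. Finally, we modify the test so that it terminates, within an explicit number of steps, whenever $Q$ is not on the threshold of overdamping.

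**Key words.** quadratic matrix polynomial, overdamped, cyclic reduction, damping ratio, overshoot, Stieltjes transform, spectral order

**AMS subject classifications.** 15A22, 15A24, 47A63, 65F15

## 1. Introduction

A damped linear system with mass, damping, and stiffness matrices $A,B,C\in\mathbb C^{n\times n}$ is described by the quadratic matrix polynomial

$$Q(\lambda)=\lambda^2A+\lambda B+C. \tag{1.1}$$

Inequalities between Hermitian matrices refer to the positive semidefinite ordering. We call $Q$ *positive* if $A,B,C>0$.

**Definition 1.1.** *For positive $Q$ let*

$$\delta(Q)=\min_{u\ne0}\frac{u^*Bu}{2\sqrt{(u^*Au)(u^*Cu)}}.$$

*Then $Q$ is overdamped if $\delta(Q)>1$ and weakly overdamped if $\delta(Q)\ge1$.*

Guo and Lancaster [6] and Guo, Higham, and Tisseur [4] test for overdamping by cyclic reduction. Starting from $(A_0,B_0,C_0)=(A,B,C)$, they form

$$\begin{aligned}A_{k+1}&=A_kB_k^{-1}A_k,\qquad C_{k+1}=C_kB_k^{-1}C_k,\\ B_{k+1}&=B_k-A_kB_k^{-1}C_k-C_kB_k^{-1}A_k.\end{aligned}\tag{1.2}$$

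Write $Q_k(\lambda)=\lambda^2A_k+\lambda B_k+C_k$. We say that the iteration *breaks down* at the first $k$ for which $B_k\not>0$, and we denote this index by $m(Q)$. There is no breakdown if $Q$ is overdamped [6, Lem. 6] or weakly overdamped [4, Lem. 4.4]. A failed Cholesky factorization of $B_k$ therefore proves that $Q$ is not overdamped.

We ask what the successful factorizations prove. The answer involves the scalar oscillator with frequency $r>0$ and damping ratio $\cos\theta$,

$$q_{\theta,r}(\lambda)=\lambda^2+2r\lambda\cos\theta+r^2,\qquad 0\le\theta\le\pi/2.$$

**Definition 1.2.** *A positive $Q$ is a $\theta$-mixture if there is a measure $M$ on $(0,\infty)$, with positive semidefinite $n\times n$ values, such that*

$$Q(\lambda)^{-1}=\int\frac{dM(r)}{q_{\theta,r}(\lambda)},\qquad\lambda>0.\tag{1.3}$$

*The damping angle $\theta(Q)$ is the infimum of the $\theta\in[0,\pi/2]$ for which $Q$ is a $\theta$-mixture.*

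Our main result, Theorem 3.4, states that for every positive $Q$ and every $k\geq0$,

$$B_0,\dots,B_k>0\quad\Longleftrightarrow\quad\theta(Q)<\pi/2^{k+1}.\tag{1.4}$$

Thus an unfinished test already provides a certificate about the physical system. For example, if $B_0,\dots,B_4>0$, then under any suddenly applied constant load the displacement in the direction of the load exceeds its static value by a relative amount of at most $1.5\times10^{-14}$. This holds for every $n$, whether or not $Q$ is overdamped and however ill conditioned its eigenvectors are.

The analyses of (1.2) in [4], [6], and by Yu, Li, and Dong [14] obtain definiteness from overdamping or weak overdamping. We know of no earlier necessary and sufficient condition. For the related equation $X+A^*X^{-1}A=B$, the iterates are pivots of a Hermitian block Toeplitz matrix, which explains their definiteness; see Poloni [11]. That argument is unavailable here, because the block Toeplitz matrix with diagonals $C,B,A$ is generally not Hermitian.

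Several of our ingredients are known. The root-squaring identity for cyclic reduction is found in Bini, Gemignani, and Meini [2]. Kuo, Lin, and Shieh [7] interpolate doubling algorithms by real powers in the symplectic setting. For $\theta=\pi/2$, (1.3) is the classical integral representation of the positive real function $\lambda Q(\lambda)^{-1}$. Modal analysis also expresses a nonproportionally damped system through scalar oscillators [13], but its weights need not be semidefinite.

Section 2 introduces real powers of a quadratic, and section 3 proves (1.4). Section 4 bounds $\theta(Q)$ in terms of the eigenvalues and of $\delta(Q)$, and derives the response bounds. Section 5 describes all positive $Q$ for which there is no breakdown, and relates them to the spectral order of Olson [10]. Section 6 gives the modified test, and section 7 contains numerical examples. Arithmetic is exact throughout. Unlike [4], we exclude singular $C$; in a test for hyperbolicity this only requires a slightly larger initial shift.

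## 2. Preliminaries

We use the following characterization [4, Thm. 2.5].

**Theorem 2.1.** *A positive $Q$ is overdamped if and only if $B>\mu A+\mu^{-1}C$, or equivalently $Q(-\mu)<0$, for some $\mu>0$.*

Applying it with positive multiples of $B$ gives

$$\delta(Q)^{-1}=\min_{\mu>0}\rho\big(B^{-1}(\mu A+\mu^{-1}C)\big),\tag{2.1}$$

where $\rho$ is the spectral radius.

Any quadratic with nonsingular $A$ satisfies $Q(-z)^{-1}=X(zI-L)^{-1}Y$, where

$$X=\begin{bmatrix}I&0\end{bmatrix},\qquad L=\begin{bmatrix}0&I\\-A^{-1}C&A^{-1}B\end{bmatrix},\qquad Y=\begin{bmatrix}0\\A^{-1}\end{bmatrix}\tag{2.2}$$

is the companion triple of $Q(-z)$ [3]. For a function $f(x)$ holomorphic near the spectrum of $L$, put

$$T[f]=Xf(L)Y=\frac1{2\pi i}\oint f(z)Q(-z)^{-1}\,dz.\tag{2.3}$$

Then

$$T[1]=0,\quad T[x]=A^{-1},\quad T[x^2]=A^{-1}BA^{-1},\quad T\Big[\frac{-1}{\lambda+x}\Big]=Q(\lambda)^{-1}.\tag{2.4}$$

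If $Q$ is Hermitian and $f(\bar x)=\overline{f(x)}$, then $T[f]$ is Hermitian. For the scalar quadratic $(\lambda+x_1)(\lambda+x_2)$, $T[f]$ is the divided difference $f[x_1,x_2]$.

Let $\Sigma_\alpha=\{x\ne0:|\arg x|<\alpha\}$. Each eigenvalue of a positive $Q$ is a zero of a scalar quadratic $u^*Q(\lambda)u$ with positive coefficients, so the spectrum of $L$ lies in $\Sigma_{\pi/2}$. Using principal powers, we can therefore define

$$\Gamma(t)=T[x^t]=XL^tY,\qquad t\in\mathbb R.$$

The next lemma embeds the iterates in a continuous family.

**Lemma 2.2.** *Let $Q$ be positive, let $s>0$, and let $\Gamma(s)$ be nonsingular. There is a Hermitian quadratic $Q^{(s)}$ whose triple (2.2) is similar to $(X,L^s,Y)$, so that $Q^{(s)}(\lambda)^{-1}=T[-1/(\lambda+x^s)]$. Its coefficients are*

$$A^{(s)}=\Gamma(s)^{-1},\qquad B^{(s)}=A^{(s)}\Gamma(2s)A^{(s)},\qquad C^{(s)}=-\Gamma(-s)^{-1}.\tag{2.5}$$

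*If $B^{(s)}$ is nonsingular, one step of (1.2) takes $Q^{(s)}$ to $Q^{(2s)}$, and*

$$Q^{(2s)}(-z^2)=Q^{(s)}(z)\,(B^{(s)})^{-1}\,Q^{(s)}(-z).\tag{2.6}$$

*Proof.* The matrix $Z=\left[\begin{smallmatrix}X\\XL^s\end{smallmatrix}\right]$ is nonsingular because

$$Z\begin{bmatrix}Y&L^sY\end{bmatrix}=\begin{bmatrix}0&\Gamma(s)\\\Gamma(s)&\Gamma(2s)\end{bmatrix}.$$

We have $XZ^{-1}=[\,I\ \ 0\,]$ and $ZY=\left[\begin{smallmatrix}0\\\Gamma(s)\end{smallmatrix}\right]$, and the first block row of $ZL^sZ^{-1}$ is $[\,0\ \ I\,]$. These matrices are thus the triple (2.2) of a quadratic $P=Q^{(s)}$. It is Hermitian since its inverse is Hermitian for real $\lambda$, and (2.5) follows from (2.4).

Let $P_1$ be the result of one step of (1.2) applied to $P$. Multiplying out gives $P_1(-z^2)=P(z)(B^{(s)})^{-1}P(-z)$. Since $P(z)-P(-z)=2zB^{(s)}$,

$$P_1(-z^2)^{-1}=\frac{P(-z)^{-1}-P(z)^{-1}}{2z}=T\Big[\frac{-1}{x^{2s}-z^2}\Big].$$

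Hence $P_1=Q^{(2s)}$. ∎

In particular, if $B_0,\dots,B_{k-1}>0$ then $Q_k=Q^{(2^k)}$, and $B_k$ is congruent to $\Gamma(2^{k+1})$.

## 3. What the iteration certifies

Throughout this section $Q$ is positive. For $t,y>0$ such that $t|\arg x|<\pi$ on the spectrum of $L$, define

$$D_t(y)=T\Big[\frac{x^t}{x^t+y^t}\Big]=y^t\,T\Big[\frac{-1}{x^t+y^t}\Big].\tag{3.1}$$

We first obtain a representation of the form (1.3) with Hermitian, but possibly indefinite, weights.

**Lemma 3.1.** *If the spectrum of $L$ lies in $\Sigma_\theta$, where $0<\theta\le\pi/2$, then*

$$Q(\lambda)^{-1}=\frac{\sin\theta}{\theta}\int_0^\infty\frac{D_{\pi/\theta}(r)}{q_{\theta,r}(\lambda)}\,dr,\qquad\lambda>0.$$

*Proof.* Put $t=\pi/\theta$ and $g(w)=\lambda^{-1}-(\lambda+w^{1/t})^{-1}$. This function is holomorphic and bounded on $\mathbb C\setminus(-\infty,0]$, and is $O(|w|^{1/t})$ at zero. Cauchy's formula for $g(w)/w$ on a keyhole contour gives

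$$g(w)=\frac1\pi\int_0^\infty\operatorname{Im}g(-v+i0)\,\frac{w}{w+v}\,\frac{dv}{v}.$$

For $v=r^t$ the imaginary part is $r\sin\theta/q_{\theta,r}(\lambda)$. Setting $w=x^t$, we find

$$\frac1\lambda-\frac1{\lambda+x}=\frac{\sin\theta}{\theta}\int_0^\infty\frac{x^t}{x^t+r^t}\,\frac{dr}{q_{\theta,r}(\lambda)},$$

locally uniformly for $x\in\Sigma_\theta$. Now apply $T$ and use (2.4). ∎

The second lemma shows that semidefinite weights at one angle force definite weights at all larger angles.

**Lemma 3.2.** *Let $Q$ be a $\theta$-mixture with measure $M$. Then*

$$\int dM=A^{-1},\qquad\int r^{-2}\,dM=C^{-1},\tag{3.2}$$

*and $|\arg x|\le\theta$ on the spectrum of $L$. If $t>0$ and $t\theta<\pi$, then $D_t(y)>0$ for all $y>0$, $\Gamma(t)>0$, and $\Gamma(-t)<0$.*

*Proof.* Monotone convergence, applied to $\lambda^2Q(\lambda)^{-1}$ as $\lambda\to\infty$ and to $Q(\lambda)^{-1}$ as $\lambda\to0$, gives (3.2). For each $\alpha\in(\theta,\pi)$ there is $c>0$ such that

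$$|q_{\theta,r}(-z)|\ge c(|z|^2+r^2)\qquad\text{when }|\arg z|\ge\alpha.\tag{3.3}$$

So (1.3) continues analytically to all $\lambda=-z$ with $|\arg z|>\theta$, and $L$ has no eigenvalue in that region.

Choose $\theta<\alpha<\min(\pi,\pi/t)$. The function $f(x)=x^t/(x^t+y^t)$ is holomorphic and bounded on a sector slightly larger than $\Sigma_\alpha$. Since $Q(-z)^{-1}$ is bounded at zero and is $O(|z|^{-2})$ at infinity, the contour in (2.3) may be replaced by the boundary of $\Sigma_\alpha$. Insert (1.3) and interchange the integrals. This is justified by (3.3), because $\int r^{-1}dM$ is finite by (3.2). The result is

$$D_t(y)=\int f[re^{i\theta},re^{-i\theta}]\,dM(r),$$

where

$$f[re^{i\theta},re^{-i\theta}]=\frac{\sin t\theta}{\sin\theta}\,\frac{y^tr^{t-1}}{|r^te^{it\theta}+y^t|^2}>0.\tag{3.4}$$

For $\theta=0$ the quotient of sines is read as $t$. As $\int dM>0$, we obtain $D_t(y)>0$.

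By (3.1), $y^tD_t(y)\to\Gamma(t)$ as $y\to\infty$ and $y^{-t}D_t(y)\to-\Gamma(-t)$ as $y\to0$. Fatou's lemma therefore gives, for $u\ne0$,

$$\pm u^*\Gamma(\pm t)u\ge\frac{\sin t\theta}{\sin\theta}\int r^{\pm t-1}\,u^*dM(r)\,u>0.\qquad∎$$

The third lemma is the key step. It recovers a mixture from the signs of only three matrices.

**Lemma 3.3.** *Let $s\ge1$ and let the spectrum of $L$ lie in $\Sigma_{\pi/s}$. If $\Gamma(s)>0$, $\Gamma(-s)<0$, and $\Gamma(2s)>0$, then $Q$ is a $\theta$-mixture for some $\theta<\pi/(2s)$.*

*Proof.* By (2.5), $Q^{(s)}$ is positive. Thus $\operatorname{Re}x^s>0$ for every eigenvalue $x$ of $L$. Since $s|\arg x|<\pi$, the spectrum of $L$ lies in $\Sigma_{\pi/(2s)}$. It therefore lies in $\Sigma_{\pi/t}$ for all $t$ in some interval $J=[2s,2s+\epsilon]$ with $\epsilon>0$.

For $t\in J$ put

$$E(t,v)=(1+v^2)\,T\Big[\frac{-1}{v+x^t}\Big]=(1+v^{-2})\,T\Big[\frac{x^t}{1+x^t/v}\Big].$$

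The two expressions agree because $T[1]=0$. Together they define a continuous Hermitian function on $J\times[0,\infty]$, with $E(t,\infty)=\Gamma(t)$.

As $Q^{(s)}$ has no eigenvalue on the imaginary axis, (2.6) gives

$$Q^{(2s)}(v)=Q^{(s)}(i\sqrt v)\,(B^{(s)})^{-1}\,Q^{(s)}(i\sqrt v)^*>0,\qquad v\ge0.$$

Hence $E(2s,v)>0$ for all $v\in[0,\infty]$. By compactness there is $t>2s$ in $J$ with $E(t,v)>0$ for all such $v$. Then $D_t(y)>0$ for all $y>0$, and Lemma 3.1 shows that $Q$ is a $(\pi/t)$-mixture. ∎

We can now prove the main result. We interpret $\pi/0$ as $\infty$.

**Theorem 3.4.** *Let $Q$ be positive.*

(a) *$\theta(Q)<\pi/2$, and $Q$ is a $\theta$-mixture precisely when $\theta(Q)\le\theta\le\pi/2$.*

(b) *$\Gamma(t)>0$ for $0<t<\pi/\theta(Q)$. If $\theta(Q)>0$, then $\pi/\theta(Q)$ is the smallest positive zero of $\det\Gamma(t)$.*

(c) *For each $k\ge0$, the iterates $B_0,\dots,B_k$ are positive definite if and only if $\theta(Q)<\pi/2^{k+1}$. Hence there is no breakdown if $\theta(Q)=0$, and otherwise*

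$$m(Q)=\Big\lceil\log_2\frac{\pi}{\theta(Q)}\Big\rceil-1.\tag{3.5}$$

(d) *If $B_0,\dots,B_k>0$, then $\theta(Q_k)=2^k\theta(Q)$. Moreover, with $t=2^{k+1}$ and $\theta=\pi/t$,*

$$Q(\lambda)^{-1}=\frac{\sin\theta}{\theta}\int_0^\infty\frac{(r^tA_{k+1}+B_{k+1}+r^{-t}C_{k+1})^{-1}}{\lambda^2+2r\lambda\cos\theta+r^2}\,dr,\qquad\lambda>0,\tag{3.6}$$

*and the numerator is positive definite for every $r>0$.*

*Proof.* (a) Lemma 3.3 applies with $s=1$, so $\theta(Q)<\pi/2$. If $Q$ is a $\theta$-mixture and $\theta<\theta'\le\pi/2$, then Lemma 3.2 with $t=\pi/\theta'$, followed by Lemma 3.1, shows that $Q$ is a $\theta'$-mixture.

It remains to show that the infimum is attained. Take $\theta_j\downarrow\theta(Q)$ and corresponding measures $M_j$. They all have mass $A^{-1}$, so a subsequence converges weakly on the compact space $[0,\infty]$ to a measure $M$. For fixed $\lambda>0$, the kernel $1/q_{\theta,r}(\lambda)$ is continuous on $[0,\pi/2]\times[0,\infty]$ and vanishes at $r=\infty$. We may therefore pass to the limit in (1.3). An atom at zero would contribute $\lambda^{-2}M(\{0\})$, which is impossible since $Q(\lambda)^{-1}$ is bounded as $\lambda\to0$.

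By (a) and Lemma 3.2, whenever $s\ge1$ and $s\theta(Q)<\pi$, all hypotheses of Lemma 3.3 hold except possibly $\Gamma(2s)>0$. For such $s$, Lemmas 3.2 and 3.3 give

$$\Gamma(2s)>0\quad\Longleftrightarrow\quad2s\,\theta(Q)<\pi.\tag{3.7}$$

(b) The first assertion follows from (a) and Lemma 3.2. If $\theta(Q)>0$, then $\Gamma(\pi/\theta(Q))$ is positive semidefinite by continuity. It is not positive definite, by (3.7) with $s=\pi/(2\theta(Q))$.

(c) Both conditions hold for $k=0$. For $k\ge1$, each condition implies its counterpart for $k-1$, so by induction we may assume that both hold for $k-1$. Then $B_k$ is congruent to $\Gamma(2^{k+1})$, and (3.7) with $s=2^k$ completes the step.

(d) The triple of $Q_k$ is similar to $(X,L^{2^k},Y)$, and the spectrum of $L$ lies in $\Sigma_{\pi/2^{k+1}}$. So the function $\Gamma$ belonging to $Q_k$ is $s\mapsto\Gamma(2^ks)$, and (b) gives $\theta(Q_k)=2^k\theta(Q)$. Finally, $D_t(r)=r^tQ_{k+1}(r^t)^{-1}$ by (3.1) and Lemma 2.2. The remaining assertions follow from Lemmas 3.1 and 3.2. ∎

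Formula (3.6) inverts cyclic reduction: it reconstructs $Q$ from the single iterate $Q_{k+1}$.

## 4. The damping angle and the response of the system

Two familiar ways to assign a damping ratio to $Q$ use its eigenvalues and its Rayleigh quotients. The number $\cos\theta(Q)$ lies between them.

**Theorem 4.1.** *If $Q$ is positive with eigenvalues $\lambda_j$, then*

$$\max_j|\arg(-\lambda_j)|\le\theta(Q)\le\arccos\min(1,\delta(Q)).$$

*Proof.* The lower bound follows from Lemma 3.2. For the upper bound let $0<\zeta<\min(1,\delta(Q))$. By (2.1), $B>\zeta(\mu A+\mu^{-1}C)$ for some $\mu>0$. Replacing $Q(\lambda)$ by $\mu^{-1}Q(\mu\lambda)$ does not change the damping angle, so we may assume that $P=B-\zeta(A+C)>0$. Then

$$\frac{Q(\lambda)}{\lambda(\lambda+\zeta)}=A+\frac Cw+\frac{P}{\lambda+\zeta},\qquad w=\frac{\lambda(\lambda+\zeta)}{1+\zeta\lambda}.\tag{4.1}$$

With $z=\lambda+1/\zeta$ and $R=\sqrt{1-\zeta^2}/\zeta$, we have $\zeta w=z+R^2/z+\zeta-2/\zeta$. This Joukowski map sends $|z|>R$ conformally onto the complement of a real segment, and preserves the sign of the imaginary part. The segment is negative, because

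$$2R+\zeta-2/\zeta=-\big(1-\sqrt{1-\zeta^2}\big)^2/\zeta.$$

So there is an inverse $\lambda(w)$, holomorphic on $\mathbb C\setminus(-\infty,0]$, that maps $(0,\infty)$ onto itself and the upper half plane into itself.

Regard the matrix in (4.1) as a function $K(w)$. It is positive definite for $w>0$ and has negative definite imaginary part for $\operatorname{Im}w>0$. Hence $K(w)^{-1}$ is holomorphic on the slit plane, is positive definite for $w>0$, and has positive definite imaginary part in the upper half plane. Every such function has the form

$$K(w)^{-1}=K_0+wK_1+\int\frac{w}{w+r^2}\,dN(r)$$

with $K_0,K_1\ge0$ and a positive semidefinite measure $N$ on $(0,\infty)$. This is the representation of complete Bernstein functions [12, Thm. 6.2], extended to matrices by polarization. For $w>0$ we have $K(w)^{-1}\le wC^{-1}$ and $K(w)^{-1}\le A^{-1}$, so $K_0=K_1=0$. Thus

$$Q(\lambda)^{-1}=\int\frac{dN(r)}{\lambda^2+\zeta(1+r^2)\lambda+r^2},\qquad\lambda>0.$$

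Each denominator has damping ratio at least $\zeta$. Fix $\theta$ with $\arccos\zeta<\theta\le\pi/2$, and apply Lemma 3.1 to each of these scalar quadratics. The resulting weight is a divided difference of $x^t/(x^t+y^t)$, where $t=\pi/\theta$, and is continuous in $(r,y)$. It is positive by monotonicity if the two nodes are real, and by the formula in (3.4) if they are conjugate. By Tonelli's theorem, $Q$ is a $\theta$-mixture. Now let $\theta\downarrow\arccos\zeta$ and then $\zeta\uparrow\min(1,\delta(Q))$. ∎

For $n=1$ the two bounds coincide. For $n=2$ the eigenvalues can already fail to say anything about $\theta(Q)$. To see this, take $0<H_1<H_2$ and use the construction of [8] and [4, Sec. 6] in the form

$$Q(\lambda)=(\lambda I+H_2)(H_2-H_1)^{-1}(\lambda I+H_1).\tag{4.2}$$

Then $Q(\lambda)^{-1}=(\lambda I+H_1)^{-1}-(\lambda I+H_2)^{-1}$ and $\Gamma(t)=H_2^t-H_1^t$. In particular, $Q$ is positive exactly when $H_1^2<H_2^2$.

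Let $H_1=\operatorname{diag}(1,3)$, and let $H_2$ be $\operatorname{diag}(2,4)$ rotated through an angle $\varphi$. The trace of $\Gamma(t)$ is positive for $t>0$, and computing the determinant shows that $\Gamma(t)>0$ if and only if

$$\tan^2\varphi<g(t):=\frac{4^t-3^t}{(2^t+1)(3^t-2^t)}.$$

The Löwner–Heinz inequality [1, Thm. V.1.9] says that $H_1^t\le H_2^t$ implies $H_1^s\le H_2^s$ for $0<s<t$. So the nonconstant analytic function $g$ is strictly decreasing. By Theorem 3.4 (b), choosing $\tan^2\varphi=g(\pi/\theta)$ gives $\theta(Q)=\theta$ for any $\theta\in(0,\pi/2)$, while $\varphi=0$ gives $\theta(Q)=0$. *Every damping angle, and hence every breakdown index $m\ge1$, occurs with the eigenvalues $-1,-2,-3,-4$.*

Because the weights in (1.3) are semidefinite, inequalities for a scalar oscillator pass to $Q$ with no loss in the constants.

**Theorem 4.2.** *Let $Q$ be positive and put $\theta=\theta(Q)$. Let $S(\tau)$ be the step response, defined by $AS''+BS'+CS=I$ and $S(0)=S'(0)=0$. Then*

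$$0\le S(\tau)\le\big(1+e^{-\pi\cot\theta}\big)C^{-1},\qquad\tau\ge0,\tag{4.3}$$

*where the exponential is zero if $\theta=0$. For real $\omega$,*

$$\|C^{1/2}Q(i\omega)^{-1}C^{1/2}\|_2\le\begin{cases}1,&\theta\le\pi/4,\\1/\sin2\theta,&\theta>\pi/4.\end{cases}\tag{4.4}$$

*The constants are best possible for each $\theta$.*

*Proof.* Let $h$ be the step response of $q_{\theta,1}$. For $\theta>0$ its stationary values are $1-(-1)^je^{-j\pi\cot\theta}$, $j=0,1,\dots$, and for $\theta=0$ it increases from $0$ to $1$. So $0\le h\le1+e^{-\pi\cot\theta}$. Comparing Laplace transforms with the aid of (1.3) gives

$$S(\tau)=\int h(r\tau)\,r^{-2}\,dM(r),$$

and (4.3) follows from (3.2).

The measure $dN=r^{-2}C^{1/2}\,dM\,C^{1/2}$ has mass $I$. By the Cauchy–Schwarz inequality, $\|\int f\,dN\|_2\le\sup|f|$. Take $f(r)=r^2/q_{\theta,r}(i\omega)$, whose modulus is at most the right-hand side of (4.4). The choice $Q=q_{\theta,1}$ shows that neither constant can be reduced. ∎

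For a load $u$, (4.3) bounds the displacement $u^*S(\tau)u$ in terms of its static value $u^*C^{-1}u$. Table 4.1 combines this bound with Theorem 3.4 (c). By (4.4), the single condition $B_1>0$ already excludes a resonance peak above the static level. By Theorem 4.1, both bounds remain valid with $\theta$ replaced by $\arccos\min(1,\delta(Q))$.

**Table 4.1.** *Bound on the relative overshoot certified by $B_0,\dots,B_k>0$, rounded upward.*

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| bound | $4.4\times10^{-2}$ | $5.1\times10^{-4}$ | $1.4\times10^{-7}$ | $1.5\times10^{-14}$ | $1.7\times10^{-28}$ |

## 5. Quadratics for which the iteration never breaks down

For Hermitian $H_1,H_2$, let $E_i(r)$ be the spectral projector of $H_i$ for $(-\infty,r]$. In Olson's *spectral order*, $H_1\preceq H_2$ means that $E_1(r)\ge E_2(r)$ for all $r$. For positive semidefinite matrices this is equivalent to $H_1^j\le H_2^j$ for all positive integers $j$ [10]. For quadratics of the form (4.2), the equivalence of (a) and (d) below is essentially Olson's theorem. The equivalence of (a)–(c) needs no assumption on the eigenvalues or the Jordan structure.

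**Theorem 5.1.** *For positive $Q$ the following are equivalent.*

(a) *$B_k>0$ for all $k$.*

(b) *$Q(\lambda)^{-1}=\int(\lambda+r)^{-2}\,dM(r)$ for a positive semidefinite measure $M$ on $(0,\infty)$.*

(c) *The distinct eigenvalues of $Q$ are $-x_1,\dots,-x_\ell$ with $0<x_1<\dots<x_\ell$, and*

$$Q(\lambda)^{-1}=\sum_{j=1}^\ell\Big(\frac{R_j}{\lambda+x_j}+\frac{W_j}{(\lambda+x_j)^2}\Big),\tag{5.1}$$

*where $W_j\ge0$ and $R_1+\dots+R_j\ge0$ for every $j$.*

*If all eigenvalues of $Q$ are semisimple, these are also equivalent to*

(d) *$Q$ is congruent to a quadratic (4.2) with $H_1\preceq H_2$.*

*Proof.* By Theorem 3.4, (a) and (b) both say that $\theta(Q)=0$.

Suppose that an expansion (5.1) exists, with no sign conditions. Then $\sum R_j=0$, because $Q(\lambda)^{-1}=O(\lambda^{-2})$. Summation by parts shows that the formula in (b) holds with the Hermitian measure

$$\sum_{j=1}^{\ell}W_j\,\delta_{x_j}+\sum_{j=1}^{\ell-1}(R_1+\dots+R_j)\,\mathbf 1_{(x_j,x_{j+1})}(r)\,dr,\tag{5.2}$$

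where $\delta_{x_j}$ is a point mass. So (c) implies (b). Conversely, (b) gives $\|Q(\lambda)^{-1}\|_2\le\|A^{-1}\|_2|\operatorname{Im}\lambda|^{-2}$. All poles are then real and of order at most two, so (5.1) exists. By uniqueness of the Stieltjes transform, $M$ equals (5.2), which proves (c).

Now suppose that the eigenvalues are real and semisimple. Then $W_j=0$ and $\sum\operatorname{rank}R_j\le2n$. Split $R_j=R_j^+-R_j^-$ into its positive and negative parts, and put $G=\sum R_j^+=\sum R_j^-$. A null vector of $G$ would be annihilated by $Q(\lambda)^{-1}$, so $G>0$. The ranks of the $R_j^+$ therefore sum to at least $n$, as do those of the $R_j^-$, and so both sums equal $n$.

Positive semidefinite matrices $Z_jZ_j^*$ that sum to $I_n$, and whose ranks sum to $n$, are mutually orthogonal projectors. Indeed, with each $Z_j$ of full column rank, $[Z_1,\dots,Z_\ell]$ is unitary. Hence

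$$H_1=\sum x_jG^{-1/2}R_j^+G^{-1/2},\qquad H_2=\sum x_jG^{-1/2}R_j^-G^{-1/2}$$

are spectral decompositions, and $G^{1/2}QG^{1/2}$ has the form (4.2). For any representation of this form, $R_1+\dots+R_j$ is congruent to $E_1(x_j)-E_2(x_j)$. Since each of (c) and (d) forces real eigenvalues, they are equivalent. ∎

Condition (c) is unaffected by a shift of $\lambda$. So whether breakdown ever occurs is independent of the preprocessing shift in [4], provided that the shifted quadratic is positive. We next measure the size of the set described by the theorem.

**Corollary 5.2.** *The real symmetric positive $n\times n$ quadratics that have $2n$ distinct eigenvalues and never cause breakdown form a disjoint union of $\frac1{n+1}\binom{2n}n$ nonempty smooth manifolds. There is one for each way of interleaving the eigenvalues $\xi_1<\dots<\xi_n$ of $H_1$ and $\eta_1<\dots<\eta_n$ of $H_2$ with $\xi_j<\eta_j$ for all $j$. Its codimension among real symmetric quadratics is*

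$$d=\#\{(i,j):\xi_i>\eta_j\}.$$

*The manifold with $d=0$ consists of overdamped quadratics, and the others contain no weakly overdamped quadratic. For $n\ge2$ one of them has $d=1$.*

*Proof.* Consider the open set of real symmetric positive quadratics with distinct real eigenvalues. On this set the preceding proof gives

$$Q(\lambda)^{-1}=V\big[(\lambda I+\operatorname{diag}(\xi_i))^{-1}-U(\lambda I+\operatorname{diag}(\eta_j))^{-1}U^T\big]V^T,$$

with $V$ nonsingular and $U$ orthogonal. The eigenvalues and rank-one residues depend smoothly on $Q$, and the residues determine the columns of $V$ and $VU$ up to sign. Thus $(\xi,\eta,V,U)$ is a smooth local parametrization.

The spectral order holds exactly when $U_{ij}=0$ whenever $\xi_i>\eta_j$. With $n_j=\#\{i:\xi_i<\eta_j\}$, this says that column $j$ of $U$ is supported in the first $n_j$ coordinates. Such a $U$ exists exactly when $n_j\ge j$ for all $j$. This is the ballot condition $\xi_j<\eta_j$, which is counted by the stated Catalan number. Given the preceding columns, column $j$ ranges over a sphere of dimension $n_j-j$. The admissible $U$ therefore form a manifold of dimension $\sum(n_j-j)=n(n-1)/2-d$.

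Each admissible choice with positive $\xi_i,\eta_j$ gives a positive $Q$. Indeed,

$$H_2^t-H_1^t=\int tr^{t-1}\big(E_1(r)-E_2(r)\big)\,dr$$

is definite with the sign of $t\ne0$, since the jumps of $E_1-E_2$ at the $\xi_i$ have no common null vector.

If $d=0$, then $Q(-\mu)^{-1}<0$ for $\xi_n<\mu<\eta_1$, so $Q$ is overdamped. Conversely, suppose $\delta(Q)\ge1$. By (2.1), $Q(-\mu)\le0$ for some $\mu>0$. An eigenvector $u$ for $-\xi_i$ satisfies $u^TQ'(-\xi_i)u>0$, because the residue there is positive semidefinite. So $-\xi_i$ is the larger zero of $u^TQ(\lambda)u$, whence $\xi_i\le\mu$. Similarly $\mu\le\eta_j$, and so $d=0$. Finally, $\xi_{n-1}<\eta_1<\xi_n<\eta_2$ gives $d=1$. ∎

These quadratics need not decouple. In (4.2) take

$$H_1=\begin{bmatrix}1&0&0\\0&2&0\\0&0&5\end{bmatrix},\qquad H_2=\begin{bmatrix}6&2&1\\2&6&1\\1&1&7\end{bmatrix}.$$

The eigenvalues of $H_2$ are $4,6,9$, with eigenvectors $(1,-1,0)^T$, $(1,1,-2)^T$, $(1,1,1)^T$. Hence $H_1\preceq H_2$ and $d=1$. The eigenvalues of $Q$ are simple, and its eigenvectors include the three coordinate vectors and their sum. These cannot be distributed between two proper complementary subspaces, so $Q$ is not congruent to a direct sum.

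## 6. A terminating test for overdamping

Corollary 5.2 shows that breakdown cannot serve as the only negative verdict. Algorithm 5.1 of [4] also rejects $Q$ when $B_k$ stagnates or an iteration limit is reached, but section 7 shows that the stagnation rule can reject an overdamped quadratic. Other tests are given in [5] and [9]. Here we show that cyclic reduction itself supplies a rigorous second criterion, because each step at least doubles $|\log\delta|$.

**Lemma 6.1.** *Let $Q$ be positive with $B_1>0$. If $\delta(Q)\ge1$ then $\delta(Q_1)\ge\delta(Q)^2$. If $\delta(Q)\le1$ then $\delta(Q_1)\le\delta(Q)^2$.*

*Proof.* The iteration commutes with congruence, so we may take $B=I$. For $\mu>0$ put

$$F=\mu A+\mu^{-1}C,\qquad f=\|F\|_2,\qquad F_1=\mu^2A_1+\mu^{-2}C_1.$$

As in [4, eq. (3.4)], $B_1=I-F^2+F_1$. Since $\mu A\le fI$ and $\mu^{-1}C\le fI$, we also have $F_1\le fF\le f^2I$.

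If $\delta(Q)\ge1$, use (2.1) to choose $\mu$ with $f=1/\delta(Q)\le1$. Then $B_1\ge F_1+(1-f^2)I\ge f^{-2}F_1$, which gives the first assertion.

If $\delta(Q)\le1$, then $f\ge1/\delta(Q)\ge1$ for every $\mu$. For a unit vector $u$ with $Fu=fu$,

$$0<u^*B_1u=1-f^2+u^*F_1u\le f^{-2}u^*F_1u.$$

Thus $\rho(B_1^{-1}F_1)\ge\delta(Q)^{-2}$ for every $\mu$, and (2.1) gives the second assertion. ∎

**Algorithm 6.2** (two-sided overdamping test). *The input is a positive $n\times n$ quadratic $Q$.*

1. Set $k=0$ and $(A_0,B_0,C_0)=(A,B,C)$.
2. If $B_k\not>0$, return "not overdamped".
3. Compute $a=\operatorname{trace}(B_k^{-1}A_k)$ and $c=\operatorname{trace}(B_k^{-1}C_k)$.
4. If $4ac<1$, return "overdamped" and $\mu=(c/a)^{1/2^{k+1}}$.
5. If $ac\ge n^2$, return "not overdamped".
6. Apply (1.2), increase $k$ by one, and go to line 2.

**Theorem 6.3.** *In exact arithmetic every verdict of Algorithm 6.2 is correct, and a returned $\mu$ satisfies $Q(-\mu)<0$. If $\delta(Q)\ne1$, the algorithm stops no later than the first $k$ for which*

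$$2^k|\log\delta(Q)|>\log(2n).$$

*Proof.* The trace of a positive definite matrix lies between its spectral radius and $n$ times its spectral radius. So (2.1) gives, at line 3,

$$\sqrt{ac}/n\le\delta(Q_k)^{-1}\le2\sqrt{ac}.\tag{6.1}$$

If $Q$ is overdamped, there is no breakdown, and $\delta(Q_k)>1$ for all $k$ by Lemma 6.1. Hence neither line 2 nor line 5 can stop the algorithm.

If line 4 stops it, then $B_k^{-1}(\mu^{2^k}A_k+\mu^{-2^k}C_k)$ has trace $2\sqrt{ac}<1$, so $B_k>\mu^{2^k}A_k+\mu^{-2^k}C_k$. By [4, Cor. 3.3], this inequality and the definiteness of the earlier $B_j$ imply $B>\mu A+\mu^{-1}C$.

Finally, if step $k$ gives no verdict, then (6.1) yields $|\log\delta(Q_k)|\le\log(2n)$, while Lemma 6.1 yields $|\log\delta(Q_k)|\ge2^k|\log\delta(Q)|$. ∎

The bound does not involve the norms or condition numbers of the coefficients. We have not analyzed the effect of rounding errors.

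## 7. Numerical examples

Both examples can be checked from closed formulas.

The first is the mass-spring problem [4, eq. (3.11)], with $n=100$ and damping matrix proportional to a parameter $\beta$. Here $\delta(Q)=\beta/\beta_0$, where the threshold $\beta_0$ is reported in [4] to lie just below $\bar\beta=0.5196152423$. For $\beta<\beta_0$, (3.5) and Theorem 4.1 give

$$m(Q)\ge\lceil\log_2t_\beta\rceil-1,\qquad t_\beta=\pi/\arccos(\beta/\bar\beta).\tag{7.1}$$

Table 7.1 shows that this bound equals the observed breakdown index in all eight cases of [4, Table 3.2].

**Table 7.1.** *The bound (7.1) and the breakdown indices reported in [4].*

| $\beta$ | $t_\beta$ | bound | reported |
|---|---|---|---|
| 0.36 | 3.90 | 1 | 1 |
| 0.47 | 7.13 | 2 | 2 |
| 0.50 | 11.4 | 3 | 3 |
| 0.51 | 16.3 | 4 | 4 |
| 0.5196 | 410 | 8 | 8 |
| 0.519615 | $3.25\times10^3$ | 11 | 11 |
| 0.51961524 | $3.34\times10^4$ | 15 | 15 |
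| 0.5196152422 | $1.60\times10^5$ | 17 | 17 |

The second example is

$$Q(\lambda)=\operatorname{diag}\big((\lambda+2)(\lambda+21),\ (\lambda+20)(\lambda+200)\big).$$

It is overdamped, since $Q(-\mu)<0$ exactly when $20<\mu<21$. At step $k$, Algorithm 5.1 of [4] tries the value $\mu_k=(\|C_k\|_1/\|A_k\|_1)^{1/(2N)}$, where $N=2^k$ and the iterates are those of (1.2). By (2.5),

$$\|A_k\|_1=\frac{19}{21^N-2^N}\le21^{1-N},\qquad\|C_k\|_1\ge180\cdot20^N.$$

Hence $(\mu_k/21)^{2N}\ge(180/21)(20/21)^N>1$ for $N\le32$, so all trials up to $k=5$ fail. On the other hand, $\|B_6-B_5\|_1/\|B_6\|_1\approx2\times10^{-32}$. With the tolerance $2^{-53}$ used in [4], the stagnation rule therefore returns "not overdamped" before $\mu_6$ is tried, even in exact arithmetic. Algorithm 6.2 finds $4ac\approx0.84$ at $k=5$ and correctly returns "overdamped" with $\mu\approx20.49$.
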